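# The Exact Stepsize Threshold for Convergence of the Graph Allen–Cahn Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph Allen–Cahn scheme is a semi-implicit iteration that minimizes a Ginzburg–Landau energy in order to classify the nodes of a weighted graph. Luo and Bertozzi gave a graph-independent stepsize bound under which it decreases the energy and, subject to an a posteriori condition, converges.

We find a necessary and sufficient stepsize condition for convergence on all graphs, for every interface parameter $\epsilon$ and fidelity strength $\eta$. When $\epsilon\eta<6$ the condition is $dt\le 2\epsilon/(2+\epsilon\eta)$, twice the range of the maximum principle. When $\epsilon\eta\ge6$ the threshold is the root of an explicit cubic. The energy need not decrease in this range, and the proof uses a modified energy. We also show that, without fidelity, the original energy decreases on all graphs exactly when $dt\le\tau_E\epsilon$, where $\tau_E=0.9357\ldots$ is an explicit algebraic number.

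## 1 Introduction

The graph cut problem asks for a partition of a weighted graph that separates few strongly connected nodes. Bertozzi and Flenner [2] relaxed it to a diffuse interface model, in which a double-well potential drives a real function on the nodes toward the labels $\pm1$. The resulting energy is minimized by discretizing its gradient flow, the graph Allen–Cahn equation. This paper determines how large the stepsize may be.

Consider a graph on the nodes $\{1,\dots,N\}$ with weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. Let

$$(Lu)(i)=\frac1{\mu_i}\sum_jw_{ij}(u(i)-u(j)),\qquad \langle u,v\rangle=\sum_i\mu_iu(i)v(i).\tag{1}$$

The choice $\mu_i=1$ gives the unnormalized Laplacian and $\mu_i=d_i$ the random walk Laplacian. All our results hold for both. In either case

$$\langle u,Lv\rangle=\frac12\sum_{i,j}w_{ij}(u(i)-u(j))(v(i)-v(j)).\tag{2}$$

Let $\Lambda$ be diagonal, with $\Lambda_{ii}=1$ if node $i$ has a known label $y_i\in\{-1,1\}$, and $\Lambda_{ii}=y_i=0$ otherwise. For $\epsilon>0$, $\eta\ge0$ and $W(x)=\frac14(x^2-1)^2$, the energy is

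$$E(u)=\frac\epsilon2\langle u,Lu\rangle+\frac1\epsilon\sum_i\mu_iW(u(i))+\frac\eta2\langle u-y,\Lambda(u-y)\rangle.\tag{3}$$

The scheme with stepsize $dt>0$ is

$$\frac{u^{k+1}-u^k}{dt}=-\epsilon Lu^{k+1}-\frac1\epsilon W'(u^k)-\eta\Lambda(u^k-y),\qquad \|u^0\|_\infty\le1.\tag{4}$$

Luo and Bertozzi [7] analyzed (4) through the invariance of the cube $[-1,1]^N$, which holds for $dt\le\epsilon/(2+\epsilon\eta)$. (See the remark in Section 3.3 on the form of this bound.) They deduced that $E$ decreases, and that $u^k$ converges if eventually $|u^k(i)|\ge1/\sqrt3+\delta$ at every node, for some $\delta>0$. In their range, this extra condition can be removed by the general theory of Attouch, Bolte and Svaiter [1], which requires a sufficient decrease of the energy at each step.

The same time discretization has been studied for the Allen–Cahn PDE without fidelity. In our scaling, Tang and Yang [10] proved energy decay for finite differences when $dt\le\epsilon/2$. Li [6] reached $dt\le0.86\,\epsilon$ for spectral and finite difference discretizations, and proved boundedness for $dt<2\epsilon$. His is the largest range of energy decay known to us. Modified energies are a familiar tool for other schemes, such as multistep and splitting methods [8, 9].

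To state our results, put

$$\tau=dt/\epsilon,\qquad\theta=\eta\,dt.$$

**Definition 1 (Admissible Stepsize)** The stepsize $dt$ is *admissible* if both of the following hold:

$$\theta+2\tau\le2,\tag{A1}$$
$$\theta=0\quad\text{or}\quad\theta+2\tau(2\theta-1)(\theta-1)<2.\tag{A2}$$

For $\theta<3/2$, (A1) implies (A2), and for $\theta\ge3/2$, (A2) implies (A1). Since $\theta=\epsilon\eta\tau$, admissibility is therefore equivalent to

$$\boxed{\;dt\le\frac{2\epsilon}{2+\epsilon\eta}\ \text{ if }\epsilon\eta<6,\qquad dt<\frac{\theta_*}{\eta}\ \text{ if }\epsilon\eta\ge6,\;}\tag{5}$$

where $\theta_*$ is the unique root in $[3/2,2)$ of $2\theta(2\theta-1)(\theta-1)=\epsilon\eta(2-\theta)$.

We prove the following.

- The scheme converges for every graph, every set of labels and every initial value in $[-1,1]^N$ **if and only if** (5) holds. No a posteriori condition is needed. This is the main result, Proposition 2.
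- In the whole range (5), the iterates satisfy $\|u^k\|_\infty<3$, and an explicit modification of $E$ is eventually monotone. It is monotone from the first step if $\eta\,dt\le4/3$.
- For $\eta=0$, the exact threshold for monotonicity of $E$ itself is $dt=0.9357\ldots\epsilon$. As $\epsilon\eta\to\infty$, that threshold is asymptotic to $2/\eta$.

Section 2 contains the $L^\infty$ estimates. Section 3 proves convergence and its sharpness, and Section 4 treats the original energy. An inequality in two real variables is proved in the Appendix.

The following notation is used throughout.

- $A=\epsilon\,dt\,L$ and $\theta_i=\theta\Lambda_{ii}$.
- $f_i(x)=x-\tau(x^3-x)-\theta_i(x-y_i)$ is the forward map at node $i$, and $F(u)(i)=f_i(u(i))$.
- $f_+(x)=x-\tau(x^3-x)-\theta(x-1)$ is the forward map at a node labelled $+1$.
- $Q(x,z)=\frac14\left(2x^2+(x+z)^2-2\right)$, so that $W(z)=W(x)+W'(x)(z-x)+Q(x,z)(z-x)^2$.
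- $|J|$ is the length of an interval $J$, and $x_+=\max(x,0)$.

In this notation (4) reads

$$(I+A)u^{k+1}=F(u^k).\tag{6}$$

## 2 Maximum Principle: $L^\infty$ Estimates

This section proves the following bounds.

**Proposition 1 (A Priori Bounds)** *Let $dt$ be admissible and $R=\max(\theta,4/3)$. Then $\|u^k\|_\infty\le2R-1<3$ for all $k$. Moreover, there is $K$ such that*

$$\|u^k\|_\infty\le2,\qquad\|u^{k+1}-u^k\|_\infty\le8/3\qquad\text{for all }k\ge K.\tag{7}$$

*If $\theta\le4/3$, one can take $K=0$.*

As in [7], we use the maximum principle: $(Au)(i)\ge0$ at a node where $u$ is maximal, and hence $\|(I+A)^{-1}v\|_\infty\le\|v\|_\infty$. For strong fidelity, however, $F$ need not preserve any cube centered at the origin. We construct instead an invariant cube whose center depends on the graph.

### 2.1 The Forward Step

Let $J_m=[m-R,m+R]$ and $\rho=3(R-1)^2+R^2$. If $\theta>4/3$, then (A1) gives $\tau<1/3$. In that case $f_+'(x)=1+\tau-\theta-3\tau x^2<0$, so $f_+$ is decreasing.

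**Lemma 1** *Let $dt$ be admissible.*

*(a) If $\theta>4/3$, $r>1$ and $3m^2+r^2\le\rho$, then $|f_i([m-r,m+r])|<2r$.*

*(b) If $|m|\le R-1$, then $|f_i(J_m)|\le2R$.*

*(c) $f_i\le2R-1$ on $J_{R-1}$, and $f_i\ge1-2R$ on $J_{1-R}$.*

*Proof* (a) Take $x<z$ in $[m-r,m+r]$ and write $x=n-e$, $z=n+e$. Then

$$f_i(z)-f_i(x)=2e\left(1+\tau-\theta_i-\tau(3n^2+e^2)\right)\le2\left(e+\tau(e-e^3)\right).$$

Since $\tau<1/2$, the right side is at most $2$ for $e\le1$. For $e>1$ it is less than $2e$. In both cases it is less than $2r$. In the other direction,

$$f_i(x)-f_i(z)\le f_+(x)-f_+(z)\le f_+(m-r)-f_+(m+r)\le2r\left(\theta-1+\tau(\rho-1)\right).$$

This is less than $2r$ by (A2), because $\rho-1=2(2\theta-1)(\theta-1)$.

(b) For $\theta>4/3$ this follows from (a). Otherwise $J_m\subset[-5/3,5/3]$, where $|2x-x^3|\le4/3=R$. Write

$$f_i(x)=(1-\tau-\theta_i)x+\tau(2x-x^3)+\theta_iy_i.$$

By (A1), $|1-\tau-\theta_i|\le1-\tau$. Thus $|f_i(J_m)|\le2R(1-\tau)+2R\tau=2R$.

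(c) By symmetry it suffices to treat $J_{R-1}=[-1,2R-1]$. For $x\ge1$ we have $f_i(x)\le x$. For $|x|\le1$ we have $f_i(x)\le f_+(x)$, and it remains to bound $f_+$.

If $\theta>4/3$, then $f_+(x)\le f_+(-1)=2R-1$. Otherwise $(\tau,\theta)$ lies in the quadrilateral with vertices $(0,0)$, $(1,0)$, $(\frac13,\frac43)$, $(0,\frac43)$. The value $f_+(x)$ is affine in $(\tau,\theta)$. At the vertices it equals $x$, $2x-x^3$, $(4-x^3)/3$ and $(4-x)/3$, each of which is at most $5/3$. ∎

### 2.2 Proof of Boundedness

For $|m|\le R-1$, let $c_i(m)$ be the point nearest to $m$ in the interval

$$\Big[\max_{J_m}f_i-R,\ \min_{J_m}f_i+R\Big].$$

This interval is nonempty by Lemma 1(b). The function $c_i$ is continuous, and $|f_i-c_i(m)|\le R$ on $J_m$. Lemma 1(c) gives $c_i(R-1)\le R-1$ and $c_i(1-R)\ge1-R$.

Let $c(v)(i)=c_i(v(i))$, and let $\Pi$ be the coordinatewise projection onto $[1-R,R-1]^N$. By Brouwer's theorem, $v\mapsto\Pi(c(v)-Av)$ has a fixed point $\bar u$ in this cube. If $\bar u(i)=R-1$, then $(A\bar u)(i)\ge0$, so $(c(\bar u)-A\bar u)(i)\le R-1$. The symmetric statement holds if $\bar u(i)=1-R$. The projection is therefore inactive, and $(I+A)\bar u=c(\bar u)$.

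If $\|u^k-\bar u\|_\infty\le R$, the maximum principle gives

$$\|u^{k+1}-\bar u\|_\infty\le\|F(u^k)-c(\bar u)\|_\infty\le R.$$

Since $\|u^0-\bar u\|_\infty\le1+(R-1)=R$, we obtain

$$\|u^k\|_\infty\le2R-1,\qquad\|u^k-u^l\|_\infty\le2R\qquad\text{for all }k,l.\tag{8}$$

This proves Proposition 1, except for (7) when $\theta>4/3$.

### 2.3 Eventual Bounds for Strong Fidelity

Let $\theta>4/3$, so that $R=\theta$. Put

$$h_i=\limsup_ku^k(i),\qquad \ell_i=\liminf_ku^k(i),\qquad I_i=[\ell_i,h_i].$$

Equation (6) can be written

$$(1+A_{ii})u^{k+1}(i)=f_i(u^k(i))+\sum_{j\ne i}|A_{ij}|u^{k+1}(j).$$

Taking upper and lower limits gives

$$h_i+\sum_jA_{ij}h_j\le\max_{I_i}f_i,\qquad\ell_i+\sum_jA_{ij}\ell_j\ge\min_{I_i}f_i.\tag{9}$$

Let $r=\frac12\max_i|I_i|$ and $h=\max_i\max(h_i,-\ell_i)$. Then $r\le h$, and $r\le\theta$ by (8). We show that $r\le1$ and $h<2$, which implies (7).

This is clear if $h\le1$. Otherwise, after changing the signs of $u$ and $y$ if necessary, $h=h_j>1$ for some $j$. Set $\ell=h-2r$. By (9) and the maximum principle, $h\le f_j(x)$ for some $x\in I_j\subset[\ell,h]$. Since $f_j<h$ on $[1,h]$, we have $x<1$, and therefore

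$$h\le f_+(x)\le f_+(\ell).\tag{10}$$

If $\ell\ge0$, then $2r\le h\le f_+(0)=\theta<2$, as required.

Suppose $\ell<0$. Then $h<2r$, so it is enough to show $r\le1$. With $m=h-r=\ell+r\ge0$, we claim that

$$3m^2+r^2=\ell^2+\ell h+h^2\le\rho.\tag{11}$$

If $\ell\le-1$, this follows from $m\le\theta-1$ and $r\le\theta$. If $-1<\ell<0$, then (10) gives $h\le\theta+(1-\theta)\ell$. Hence $(\ell,h)$ lies in the quadrilateral with vertices $(0,0)$, $(-1,0)$, $(0,\theta)$, $(-1,2\theta-1)$. At these vertices the convex function $\ell^2+\ell h+h^2$ equals $0$, $1$, $\theta^2$ and $\rho$, which proves (11).

Choose $i$ with $|I_i|=2r$. Subtracting the inequalities in (9) and applying the maximum principle to the vector $(h_j-\ell_j)_j$ gives $|f_i(I_i)|\ge2r$. The midpoint of $I_i$ has absolute value at most $m$. By (11) and Lemma 1(a), this is impossible if $r>1$. Proposition 1 is proved. ∎

## 3 Energy Method: The Exact Threshold for Convergence

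We now state the main result.

**Proposition 2 (Exact Convergence Threshold)** *Let $\epsilon>0$, $\eta\ge0$ and $dt>0$.*

*(i) If (5) holds, then for every graph, every set of labels and every $u^0\in[-1,1]^N$, the sequence (4) converges to a critical point of $E$.*

*(ii) If (5) fails, then on every graph there are labels and an initial value $u^0\in[-1,1]^N$ for which the sequence (4) does not converge.*

### 3.1 A Modified Energy

Write $u=u^k$, $v=u^{k+1}$ and $\delta=v-u$. We have

$$\tfrac12\langle u,Au\rangle-\tfrac12\langle v,Av\rangle=\tfrac12\langle\delta,A\delta\rangle-\langle\delta,Av\rangle,\qquad Av=F(u)-v.$$

Expanding the other terms of $E$ about $u$ gives the identity

$$dt\,\big(E(u)-E(v)\big)=\frac12\langle\delta,A\delta\rangle+\sum_i\mu_i\,\delta(i)^2\Big(1-\frac{\theta_i}2-\tau Q(u(i),v(i))\Big).\tag{12}$$

The summands can be negative when the iterates overshoot the wells. To compensate, define

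$$G(x)=4(|x|-1)_+^3+\tfrac{11}4(|x|-1)_+^4,\qquad\psi(x)=12\,\mathrm{sgn}(x)\,(|x|-1)_+^2,$$

$$H(u)=E(u)+\frac1\epsilon\sum_i\mu_iG(u(i)).$$

The functional $H$ does not depend on $dt$, and it equals $E$ on $[-1,1]^N$. Its decay is governed by

$$S_i(x,z)=(z-x)^2\Big(\frac{2-\theta_i}{2\tau}-Q(x,z)\Big)+G(x)-G(z)+\psi(z)\big(z-f_i(x)\big).$$

The next lemma is proved in the Appendix.

**Lemma 2** *Let $dt$ be admissible, $|x|,|z|\le2$ and $|x-z|\le8/3$. Then $S_i(x,z)\ge0$, with strict inequality if $x\ne z$.*

**Proposition 3 (Monotonicity of the Modified Energy)** *Let $dt$ be admissible and let $K$ be as in Proposition 1. For all $k\ge K$,*

$$\epsilon\big(H(u^k)-H(u^{k+1})\big)\ge\sum_i\mu_iS_i\big(u^k(i),u^{k+1}(i)\big)\ge0.\tag{13}$$

*Proof* Since $\psi$ is nondecreasing, (2) and (6) give

$$\langle\psi(v),v-F(u)\rangle=-\langle\psi(v),Av\rangle\le0.$$

Divide (12) by $\tau$, drop the nonnegative term containing $\langle\delta,A\delta\rangle$, and add this nonpositive quantity to the right side. Adding $\sum_i\mu_i(G(u(i))-G(v(i)))$ to both sides gives the first inequality. The second follows from (7) and Lemma 2. ∎

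### 3.2 Proof of Convergence

The a posteriori condition in [7] serves to make the set of limit points finite. That set is finite automatically, by a special case of a standard argument for polynomial systems [3, Chapter 5].

**Lemma 3** *The energy $E$ has at most $3^N$ critical points.*

*Proof* On the critical set, each $u(i)^3$ equals an affine function of $u$. Repeated substitution lowers the total degree, so every polynomial agrees on this set with one of degree at most two in each variable. Such polynomials form a space of dimension $3^N$. Since polynomials interpolate arbitrary data on any finite set, there cannot be $3^N+1$ critical points. ∎

*Proof (Proposition 2(i))* Since $H\ge0$, summing (13) shows that $S_i(u^k(i),u^{k+1}(i))\to0$ for each $i$. The function $S_i$ is continuous on the compact set in Lemma 2 and positive off the diagonal. Hence $u^{k+1}-u^k\to0$.

Passing to the limit in (4) shows that every limit point of the sequence is a critical point of $E$. By Lemma 3 there are finitely many. A bounded sequence in $\mathbb R^N$ whose increments tend to zero and which has finitely many limit points is convergent [7, Lemma 5]. ∎

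### 3.3 Counterexamples for All Other Stepsizes

*Proof (Proposition 2(ii))* Label every node $+1$ and take $u^0$ constant. The iterates stay constant in space and evolve by $f_+$. Direct calculation gives

$$f_+(x)-x=\tau(1-x)(x^2+x+\epsilon\eta),\qquad f_+(f_+(x))-x=(f_+(x)-x)\,\sigma(x),$$

where $\sigma(x)=2+\tau-\theta-\tau\left(x^2+xf_+(x)+f_+(x)^2\right)$. At a fixed point, $\sigma=1+f_+'$. Also

$$\sigma(1)=2-\theta-2\tau,\qquad\sigma(-1)=2-\theta-2\tau(2\theta-1)(\theta-1).$$

Suppose first that (A1) fails, so that $\sigma(1)<0$ and $f_+'(1)<-1$.

If $\epsilon\eta>1/4$, the only fixed point is $1$, and it is repelling. An orbit can converge to it only by reaching it in finitely many steps. This happens for only countably many initial values.

If $\epsilon\eta\le1/4$, let $x_0\in[-\frac12,0]$ be the larger root of $x^2+x+\epsilon\eta$. Then $f_+(x)>x$ on $(x_0,1)$, so $f_+'(x_0)\ge1$ and $\sigma(x_0)>0$. Thus $\sigma$ has a zero in $(x_0,1)$, and this point has period exactly two.

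Suppose next that (A1) holds and (A2) fails. Then $\theta\ge3/2$, the map $f_+$ is decreasing, and $\sigma(-1)\le0$. Hence $f_+(f_+(-1))\le-1$. Starting from $-1$, all even iterates are at most $-1$ and all odd iterates are at least $2\theta-1\ge2$. ∎

*Remark:* Proposition 9 of [7] states its bound as $\min\left(\frac{\epsilon}{2+\eta},\frac{2\epsilon}{2+\epsilon\eta}\right)$. The first denominator should read $2+\epsilon\eta$, since $f_+$ preserves $[-1,1]$ exactly when $f_+'(1)=1-2\tau-\theta\ge0$. The two versions agree if $\epsilon=1$ or $\eta=0$. For $\epsilon=6$ and $\eta=1$, the printed bound allows $dt=3/2$, which produces the orbit $-1,2,-1,2,\dots$.

## 4 Analysis of the Original Energy

We now ask when $E$ itself is monotone. For $\frac12\le\tau\le1$, put

$$s(\tau)=\tfrac1{27}(2\tau-1)^2(\tau+4).$$

On this interval $(\tau+s)(2-s)$ increases strictly from $1$ to a value above $2$. Let $\tau_E$ be the unique solution of

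$$(\tau+s(\tau))(2-s(\tau))=2.\tag{14}$$

Substitution shows that $0.9357<\tau_E<0.9358$.

**Proposition 4 (Monotonicity of the Original Energy)**

*(i) For every graph, every set of labels and every $u^0\in[-1,1]^N$, the sequence $E(u^k)$ is nonincreasing if*

$$dt\le\max\Big(\frac{\epsilon}{\tau_E^{-1}+\epsilon\eta},\ \frac{2\epsilon}{26+\epsilon\eta}\Big).$$

*(ii) On every graph, monotonicity fails for some labels and some $u^0\in[-1,1]^N$ if $dt>2\epsilon/(2+\epsilon\eta)$, or if $\eta=0$ and $dt>\tau_E\epsilon$.*

In particular, for $\eta=0$ and $\tau_E\epsilon<dt\le\epsilon$, the scheme always converges although its energy can increase.

### 4.1 Counterexamples

*Proof (Proposition 4(ii))* Use constant initial values and labels $+1$. As $u^0\to1$, the ratio $E(u^1)/E(u^0)$ tends to $f_+'(1)^2$. This exceeds one when (A1) fails.

It remains to treat $\eta=0$ and $\tau_E<\tau\le1$. For $\frac12<\tau\le1$, the forward map $g(x)=(1+\tau)x-\tau x^3$ attains its maximum $M$ on $[0,\infty)$ at $x_c=\sqrt{(1+\tau)/(3\tau)}<1$. With $s=s(\tau)$,

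$$M^2=\frac{4(1+\tau)^3}{27\tau}=1+\frac s\tau,\qquad z_0:=g(M)=M(1-s).$$

It follows that

$$W(M)-W(z_0)=\frac{s\,(M^2-z_0^2)}{4\tau}\Big(2-(\tau+s)(2-s)\Big).\tag{15}$$

This is negative for $\tau>\tau_E$. So $u^0\equiv x_c$ gives $E(u^2)>E(u^1)$. ∎

### 4.2 Proof of Monotonicity

From now on $g$, $M$ and $z_0$ are taken at $\tau=\tau_E$. The invariant interval $[-M,M]$ appears in [6]. To reach the exact threshold we also use the term $\langle\delta,A\delta\rangle$ in (12).

By (14) and (15), $W(M)=W(z_0)$. The expansion of $W(z_0)$ about $M$ then gives $\tau_EQ(M,z_0)=1$. Define

$$\omega_0=\frac{\tau_E}2(M+z_0),\qquad c=z_0+\frac1{2\omega_0},\qquad\omega(z)=\frac{\mathrm{sgn}(z)}{2(c-|z|)}\quad(|z|\le M),$$

so that $\omega(z_0)=\omega_0$ and $\omega(0)=0$. The bounds on $\tau_E$ give

$$1.071<M<1.072,\qquad0.922<z_0<0.923,\qquad1.458<c<1.459,\qquad\omega_0>0.93.\tag{16}$$

The following lemma is a variant of the discrete Picone identity, or ground state transform; see [5].

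**Lemma 4** *If $\|v\|_\infty\le M$, then $\frac12\langle\delta,A\delta\rangle+\langle\omega(v)\delta^2,Av\rangle\ge0$ for all $\delta\in\mathbb R^N$.*

*Proof* By (2), it suffices to show that for $z_1\ge z_2$,

$$\tfrac12(\delta_1-\delta_2)^2+\big(\omega(z_1)\delta_1^2-\omega(z_2)\delta_2^2\big)(z_1-z_2)\ge0.$$

This is clear if $z_1\ge0\ge z_2$. If $z_2>0$, the left side equals $\frac12(q^{1/2}\delta_1-q^{-1/2}\delta_2)^2$, where $q=(c-z_2)/(c-z_1)$. The case $z_1<0$ is symmetric. ∎

**Lemma 5** *For $|x|,|z|\le M$, we have $B(x,z):=1-\tau_EQ(x,z)+\omega(z)(z-g(x))\ge0$.*

*Proof* On $[-M,M]$, $g(x)$ has the sign of $x$. If $xz\le0$, the last term of $B$ is therefore nonnegative, and $Q\le(3M^2-2)/4<1$. By symmetry we may now assume $x,z>0$.

The derivative

$$\partial_xB=-\tfrac{\tau_E}2(3x+z)+\omega(z)(3\tau_Ex^2-1-\tau_E)$$

is convex in $x$ and negative at $x=0$. We check that it is negative at $x=M$, using (16) and $3\tau_EM^2-1-\tau_E<1.3$. For $z\le1$ we have $\omega(z)<1.1$, so it is less than $-1.5+1.43$. For $z\ge1$ we have $\omega(z)<1.3$, so it is less than $-1.9+1.69$. Hence $B(x,z)\ge B(M,z)$.

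Using $\tau_EQ(M,z_0)=1$ and $\omega(z)-\omega_0=2\omega(z)\omega_0(z-z_0)$, we find

$$B(M,z)=(z-z_0)\Big(\omega(z)-\frac{\tau_E}4(2M+z+z_0)\Big)=(z-z_0)^2\Big(2\omega(z)\omega_0-\frac{\tau_E}4\Big).$$

This is nonnegative, since $2\omega(z)\omega_0\ge\omega_0/c>0.6$. ∎

*Proof (Proposition 4(i))* Suppose $dt\le2\epsilon/(26+\epsilon\eta)$, that is, $\theta+26\tau\le2$. Then $dt$ is admissible, so $\|u^k\|_\infty<3$ by Proposition 1. Thus $Q\le13$ in (12), and every term on its right side is nonnegative.

Suppose instead that $dt\le\epsilon/(\tau_E^{-1}+\epsilon\eta)$. Then each $(\tau,\theta_i)$ lies in the triangle with vertices $(0,0)$, $(0,1)$, $(\tau_E,0)$. The map $f_i$ is affine in these parameters. At the vertices it equals $x$, $y_i$ and $g(x)$, and each of these maps preserves $[-M,M]$. Hence $\|u^k\|_\infty\le M$ for all $k$.

By (12), Lemma 4 and $Av=F(u)-v$,

$$dt\,(E(u)-E(v))\ge\sum_i\mu_i\,\delta(i)^2B_i(u(i),v(i)),$$

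where

$$B_i(x,z)=1-\tfrac{\theta_i}2-\tau Q(x,z)+\omega(z)(z-f_i(x)).$$

This function is also affine in $(\tau,\theta_i)$. Its values at the three vertices are

$$1+\omega(z)(z-x),\qquad\tfrac12+\omega(z)(z-y_i),\qquad B(x,z).$$

The first two are nonnegative because $\omega(z)(z-\xi)\ge-\frac12$ whenever $|\xi|\le c$. The third is nonnegative by Lemma 5. ∎

## 5 Discussion

The counterexamples in Section 3.3 are constant in space. Proposition 2 therefore says that the scheme converges on all graphs, with any mixture of labels, exactly when it converges for a single labelled node from every starting value in $[-1,1]$. For $\epsilon\eta<6$ the obstruction is the loss of linear stability at the well. For $\epsilon\eta\ge6$ it is an orbit of period two through the opposite well.

Some questions remain open. For $\eta>0$, Proposition 4 bounds the threshold for monotonicity of $E$ on both sides, but identifies it only asymptotically. Our proofs also use the maximum principle, so they do not cover the symmetric Laplacian or spectral truncation. For the latter, [7] shows that no graph-independent stepsize guarantees monotonicity. We have not treated multiclass models such as those in [4, 7].

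## 6 Appendix

*Proof (Lemma 2)* Write $S=S_i$ and $\nu=2-2\tau-\theta_i$. By (A1), $\tau\le1$ and $0\le\nu\le2-2\tau$.

Let $\nu_0=2-2\tau-\theta\le\nu$. Admissibility gives

$$\nu_0\ge2\tau\theta(2\theta-3)\ge3\tau(2\theta-3)=3\tau(1-4\tau-2\nu_0),$$

where the middle step discards $\tau(2\theta-3)^2$. Therefore

$$\nu(1+6\tau)\ge3\tau(1-4\tau)_+.\tag{17}$$

Set $x=1+a$ and $z=1+b$, and let

$$D=\tfrac14(z-x)^2\big(6-2x^2-(x+z)^2\big)=-2a^3+3a^2b-b^3-\tfrac34a^4+a^3b-\tfrac14b^4.$$

Then

$$S=D+\frac\nu{2\tau}(b-a)^2+G(x)-G(z)+\psi(z)\Big(b+(1-\nu)a+\tau a^2(3+a)+\theta_i(1-y_i)\Big).\tag{18}$$

The function $S$ is unchanged when $x$, $z$ and $y_i$ all change sign, so the four cases below are exhaustive. When $z>1$ we discard the nonnegative term $\psi(z)\theta_i(1-y_i)$.

**Case 1: $|x|,|z|\le1$.** Here $S\ge D\ge0$, and $D>0$ if $x\ne z$.

**Case 2: $x>1$ and $|z|\le1$.** Put $p=-b$. Then $0<a\le1$, $0\le p\le2$ and $a+p\le8/3$. We have

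$$S\ge P(a,p):=C(a,p)+2a^4-a^3p-\tfrac14p^4,\qquad C(a,p)=(a-p)^2(2a+p).$$

On the two outer sides of the rectangle $[0,1]\times[0,2]$,

$$P(1,p)=\tfrac14(2-p)^3(2+p),\qquad P(a,2)=2(1-a^2)(2-a^2).$$

These are positive except at the corner $(1,2)$, where they vanish. Write $(a,p)=t(a_0,p_0)$, with $0<t\le1$ and $(a_0,p_0)$ on one of these sides. By homogeneity,

$$t^{-3}P(a,p)=(1-t)\,C(a_0,p_0)+t\,P(a_0,p_0).$$

This is positive if $(a_0,p_0)\ne(1,2)$. It is also positive if $(a_0,p_0)=(1,2)$, since then $t\le8/9$ and $C(1,2)=4$.

**Case 3: $x\ge1$ and $z>1$.** Here $0\le a\le1$ and $0<b\le1$, and

$$D+G(x)-G(z)=2a^3+3a^2b-5b^3+2a^4+a^3b-3b^4.$$

The lower bound from (18) is affine in $\nu$, so it suffices to check $\nu=0$ and $\nu=2-2\tau$. At $\nu=0$ it is at least $7b^3-3b^4>0$. At $\nu=2-2\tau$, with $e=b-a$, it equals

$$e^2\Big(7b+2a+\frac1\tau-1\Big)-e\,(3b^3+3ab^2+3a^2b+2a^3)+12\tau b^2a(1+a)(2+a).\tag{19}$$

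If $e\le0$, all three terms are nonnegative and the last is positive. If $e>0$, use

$$3b^3+3ab^2+3a^2b+2a^3\le3be+11ab^2,\qquad(1+a)(2+a)\ge6a,\qquad4b+\frac1\tau-1\ge\frac{b^2}\tau.$$

These bound (19) below by $b^2(e^2/\tau-11ae+72\tau a^2)$, which is positive because $11^2<4\cdot72$.

**Case 4: $x<1$ and $z>1$.** Put $p=-a$. Then $p>0$, $0<b\le1$ and $p+b\le8/3$. From $(b+p)^2\ge4pb^2$ and (17),

$$\frac\nu{2\tau}(b+p)^2+12\nu pb^2+12\tau b^2p^2(3-p)\ge3pb^2\Big(2(1-4\tau)_++4\tau\,p(3-p)\Big).$$

Since $(1-4\tau)_++4\tau\ge1$, we obtain from (18) the parameter-free bound

$$S\ge T+3pb^2\min\{2,\ p(3-p)\},\tag{20}$$

where

$$T=D-G(z)+12b^2(b-p)=(b-p)^2(7b+2p)-\tfrac34p^4-p^3b-3b^4.$$

*Case 4a: $1\le p\le2$.* The minimum in (20) is $2$, and the right side equals

$$2p^3-\tfrac34p^4+p^2(3-p)b-6pb^2+7b^3-3b^4.$$

We have $p^2(3-p)\ge2p$ and

$$2p^3-\tfrac34p^4-\big(\tfrac{11}4p-\tfrac32\big)=\tfrac14(p-1)(2-p)(3p^2+p-3)\ge0.$$

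So the right side of (20) is at least $\frac{11}4p-\frac32+2pb-6pb^2+7b^3-3b^4$. This is affine in $p$, and its values at $p=1$ and $p=2$ are

$$\tfrac54+b(1-b)(2-4b+3b^2)>0,\qquad(1-b)(4+8b-4b^2+3b^3)\ge0.$$

It vanishes only at $(p,b)=(2,1)$, which is excluded by $p+b\le8/3$.

*Case 4b: $p\le1$.* The right side of (20) is $\tilde P(p,b)=T+3b^2p^2(3-p)$. It is positive on the side $p=1$ of the unit square, by Case 4a. On the side $b=1$,

$$\tilde P(p,1)=4(1-p)^3+2p^3-\tfrac34p^4>0.$$

For $(p_0,b_0)$ on either side, $t^{-3}\tilde P(tp_0,tb_0)$ is a concave polynomial in $t$ of degree at most two. It is nonnegative at $t=0$ and positive at $t=1$. Hence it is positive on $(0,1]$.

*Case 4c: $p>2$.* Write $p=2+r$, so that $r+b\le2/3$. Then

$$D=\tfrac14(2+r+b)^2\,\beta,\qquad\beta=6-2(1+r)^2-(b-r)^2.$$

The concave function $\beta-\frac{16}3b$ takes the values $4,0,0$ at $(r,b)=(0,0),(\frac23,0),(0,\frac23)$. It is therefore nonnegative on the triangle with these vertices, and $D\ge\frac{16}3b(1+b)$. Also $G(z)\le6b^3$, and

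$$12b^2(b-p)+3b^2p^2(3-p)=-12b^2\big(1-b+r+\tfrac34r^2+\tfrac14r^3\big)\ge-12b^2(1-b+2r)\ge-28b^2+36b^3.$$

The minimum in (20) is $p(3-p)$, so these estimates give $S\ge\frac b3(16-68b+90b^2)$. This is positive because $68^2<4\cdot16\cdot90$. ∎
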